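# On the Proximity of Two Kernel Estimates of the Mode: a Short Proof and a Sign Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_n$ be a kernel estimate of a density $f$ on $\mathbb{R}^d$. Let $\hat\theta_n$ maximize $f_n$ over the whole space and let $\theta_n$ maximize it over the observations. A theorem of Abraham, Biau and Cadre (2004) states that, under smoothness and uniform convergence hypotheses, $r_n\|\theta_n-\hat\theta_n\|\to0$ in probability whenever $r_n\to\infty$ and $r_n^d\log n/n\to0$. We give a short, self-contained proof, which reaches the same rate and dispenses with their tightness hypothesis. The original proof tacitly treats the kernel as nonnegative. Ours covers that case, and also kernels of arbitrary sign when $f$ is uniformly continuous. A counterexample in dimension 10 shows that the statement is false without some condition of this kind.

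*Index Terms* — Mode, kernel estimate, covering radius, signed kernel.

*AMS Classification*: 62G05, 62G20.

## 1 Introduction

Maximizing a density estimate has been the standard way of estimating a mode since Parzen [9]. The asymptotic theory of the method was developed by Romano [10] and by Mokkadem and Pelletier [8], among others, and is surveyed by Chacón [3].

Let $X_1,\ldots,X_n$ be independent observations from a density $f$ on $\mathbb{R}^d$ which attains its maximum at a single point $\theta$. Given an integrable function $K$ with $\int K=1$ and positive bandwidths $h_n\to0$, set

$$f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).$$

With $S_n=\{X_1,\ldots,X_n\}$, the two estimates to be compared are

$$\hat\theta_n\in\operatorname{argmax}_{\mathbb{R}^d}f_n\qquad\text{and}\qquad\theta_n\in\operatorname{argmax}_{S_n}f_n .$$

The second requires only $n$ evaluations of $f_n$. It goes back to Devroye [5], and its consistency was studied by Abraham, Biau and Cadre [1]. In [2, Theorem 2.1], the same authors showed that the distance between the two estimates is at most of order $(\log n/n)^{1/d}$ in probability. For suitable bandwidths, limit laws therefore pass from $\hat\theta_n$ to $\theta_n$; see Yamasaki and Tanaka [12, Section 5.1] for a later use of this fact.

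The only earlier proof of the theorem known to us is the original one, which rests on a proposition and three lemmas. To find an observation near the data-dependent point $\hat\theta_n$, it introduces an independent second sample, truncates both samples, and compares them in a Hausdorff-type distance. It then controls the random level sets of $f_n$.

None of these constructions is needed. If every cell of a fine grid around $\theta$ contains an observation, then *every* point near $\theta$ is close to the sample, and the dependence of $\hat\theta_n$ on the data plays no role. The rest of the argument is deterministic. Both estimates tend to $\theta$, and Taylor's formula shows that $\theta_n$ is, up to a constant factor, as close to $\hat\theta_n$ as the nearest observation.

The ingredients are classical. The plan of combining a nearby observation with a second-order expansion is that of [2]. The bound on empty cells is folklore, and much sharper results on the gaps in a sample are given by Janson [6]. The consistency step is the usual argument for maximizers (van der Vaart [11, Theorem 5.7]). Nearby observations and two-sided quadratic bounds are also used by Dasgupta and Kpotufe [4] and by Jiang [7]. They bound the distance from the best sample point of a nearest neighbor estimate to the *true* maximizer, which is a different quantity. Our proofs do not rely on results from any of these works.

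Section 2 states the results and explains a correction to [2] concerning the sign of $K$. The theorem is proved in Section 3.1. Section 3.2, which that proof does not use, shows that the correction is needed.

## 2 Notation, hypotheses and main results

### 2.1 Asymptotic proximity of the two estimates

We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix, $\mathrm{H}g$ for the Hessian of $g$, and $\xrightarrow{P}$ for convergence in probability. As in [2], it is understood that $\hat\theta_n$ exists and that both maximizers are chosen measurably. The hypotheses of [2] are as follows.

**H1** $f$ is of class $C^2$ on a neighborhood $\mathcal V$ of $\theta$, and $\mathrm{H}f(\theta)$ is negative definite.

**H2** The diameter of $A(\varepsilon)=\{x: f(x)\ge f(\theta)-\varepsilon\}$ tends to $0$ with $\varepsilon$.

**H3** There are positive numbers $v_n\to\infty$ for which $v_n(\hat\theta_n-\theta)$ is tight.

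**H4** $K$ is of class $C^2$ on $\mathbb{R}^d$, and $\sup_{\mathcal V}\|\mathrm{H}f_n-\mathrm{H}f\|\xrightarrow{P}0$.

**H5** $\sup_{\mathbb{R}^d}|f_n-\mathbf{E}f_n|\xrightarrow{P}0$.

Since $\theta\in A(\varepsilon)$, choosing $\varepsilon$ with $\operatorname{diam}A(\varepsilon)<\rho$ shows that **H2** implies

$$M_\rho:=\sup_{\|x-\theta\|\ge\rho}f(x)<f(\theta)\qquad\text{for all }\rho>0. \tag{2.1}$$

One more condition is used in [2] without being stated. At the end of the proof of their Lemma 3.1, an integral $\int_TK(y)f(x-h_ny)\,\mathrm{d}y$ is bounded by the supremum of $f$ away from $\theta$. This is valid when $K\ge0$, but not in general. We make the condition explicit and allow an alternative to it.

**Theorem 2.1** (ASYMPTOTIC PROXIMITY) *Suppose that* **H1**, **H2**, **H4** *and* **H5** *are satisfied, and that either $K\ge0$ or $f$ is uniformly continuous. If the positive numbers $r_n$ satisfy $r_n\to\infty$ and $r_n^d\log n/n\to0$, then*

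$$r_n\|\theta_n-\hat\theta_n\|\xrightarrow{P}0. \tag{2.2}$$

The conclusion and the range of $r_n$ are those of [2], while **H3** is no longer assumed.

### 2.2 Kernels of arbitrary sign

The next result describes what remains true when nothing is assumed about the sign of $K$ or the global regularity of $f$.

**Proposition 2.1** (SIGNED KERNELS)

*(i) Under* **H1**, **H3** *and* **H4**, *for any $(r_n)$ as in Theorem 2.1, the convergence (2.2) holds if and only if $\theta_n\xrightarrow{P}\theta$.*

*(ii) For $d=10$, there are a density with convex upper level sets, a smooth compactly supported kernel taking both signs, and bandwidths such that* **H1**–**H5** *hold and $\mathbf{P}(\|\theta_n-\theta\|\ge1/2)\to1$. In particular, (2.2) fails.*

Thus (2.2) cannot be deduced from **H1**–**H5** alone if signed kernels are admitted.

### 2.3 Application

**Corollary 2.1** (LIMIT LAW) *Let $f$, $K$ and $(h_n)$ satisfy the assumptions of Theorem 2.1, and let $v_n>0$ satisfy $v_n^d\log n/n\to0$. If $v_n(\hat\theta_n-\theta)$ converges in distribution, then $v_n(\theta_n-\theta)$ converges in distribution to the same limit.*

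To see this, take $r_n=v_n+\log n$ and apply Slutsky's lemma. The normalization considered in [2, Corollary 2.1] is $v_n=(nh_n^{d+2})^{1/2}$.

## 3 Proofs

### 3.1 Proof of Theorem 2.1

**Step 1: the sample fills a cube.** By **H1**, there is a closed cube $Q$ centered at $\theta$ with $b:=\operatorname{vol}(Q)\inf_Qf>0$. Let $N_n(x)$ denote an observation nearest to $x$, and put

$$\Delta_n=\sup_{x\in Q}\|N_n(x)-x\|.$$

Fix $\eta>0$ and cut $Q$ into $m^d$ equal cubes, where $m=\lceil r_n\operatorname{diam}(Q)/\eta\rceil$. Each of them has diameter at most $\eta/r_n$ and probability at least $b/m^d$. If $\Delta_n>\eta/r_n$, one of them contains no observation. Hence

$$\mathbf{P}(r_n\Delta_n>\eta)\le m^d\exp(-bn/m^d).$$

As $m^d=o(n/\log n)$, the right-hand side is eventually at most $n\cdot n^{-2}$. Therefore $r_n\Delta_n\xrightarrow{P}0$.

To prove (2.2), it is enough to show that every subsequence has a further subsequence along which the convergence is almost sure. We may thus assume that $r_n\Delta_n$ and the suprema in **H4** and **H5** tend to $0$ almost surely. Fix an outcome for which they do. Note that $\Delta_n\to0$.

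**Step 2: both estimates tend to $\theta$.** Let $z_n$ be either of the two estimates, and write

$$g_n(x)=\mathbf{E}f_n(x)=\int K(y)f(x-h_ny)\,\mathrm{d}y .$$

Since $f_n(z_n)\ge f_n(N_n(\theta))$, **H5** gives

$$g_n(z_n)\ge g_n(N_n(\theta))+o(1)=f(\theta)+o(1). \tag{3.1}$$

The equality holds by dominated convergence, because $N_n(\theta)\to\theta$ and $f$ is bounded and continuous at $\theta$.

Suppose that, for some $\rho>0$, we had $\|z_n-\theta\|\ge2\rho$ infinitely often. If $K\ge0$, then along these indices

$$g_n(z_n)\le M_\rho+f(\theta)\int_{\|y\|>\rho/h_n}K(y)\,\mathrm{d}y=M_\rho+o(1).$$

If instead $f$ is uniformly continuous, dominated convergence gives $g_n(z_n)=f(z_n)+o(1)\le M_\rho+o(1)$. In view of (2.1), either bound contradicts (3.1). Thus $\theta_n\to\theta$ and $\hat\theta_n\to\theta$.

**Step 3: Taylor's formula.** Choose $0<\ell<L$ such that the eigenvalues of $-\frac12\mathrm{H}f(\theta)$ lie in $(\ell,L)$. Consider any sequence $x_n\to\theta$. Since $\nabla f_n(\hat\theta_n)=0$, there is a point $\xi_n$ on the segment $[\hat\theta_n,x_n]$ with

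$$f_n(\hat\theta_n)-f_n(x_n)=-\tfrac12(x_n-\hat\theta_n)^t\,\mathrm{H}f_n(\xi_n)\,(x_n-\hat\theta_n).$$

Here $\xi_n\to\theta$, so $\mathrm{H}f_n(\xi_n)\to\mathrm{H}f(\theta)$ by **H1** and **H4**. For large $n$, the right-hand side therefore lies between $\ell\|x_n-\hat\theta_n\|^2$ and $L\|x_n-\hat\theta_n\|^2$.

Eventually $\hat\theta_n\in Q$, so that $\|N_n(\hat\theta_n)-\hat\theta_n\|\le\Delta_n\to0$. We may thus take both $x_n=\theta_n$ and $x_n=N_n(\hat\theta_n)$. As $\theta_n$ maximizes $f_n$ over the observations, we get, for large $n$,

$$\ell\,\|\theta_n-\hat\theta_n\|^2\le f_n(\hat\theta_n)-f_n(\theta_n)\le f_n(\hat\theta_n)-f_n\big(N_n(\hat\theta_n)\big)\le L\,\Delta_n^2 .$$

Since $r_n\Delta_n\to0$, the theorem follows. ■

### 3.2 Proof of Proposition 2.1

**Proof of (i).** By **H3**, $\hat\theta_n\xrightarrow{P}\theta$, so (2.2) implies $\theta_n\xrightarrow{P}\theta$. Conversely, if $\theta_n\xrightarrow{P}\theta$, the subsequence in Section 3.1 can be chosen so that both estimates tend to $\theta$ almost surely. This replaces Step 2, which is the only place where **H2**, **H5** and the condition on $K$ or $f$ were needed. ■

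**Proof of (ii).** A signed kernel can overshoot at a jump of the density. We arrange for the overshoot to be slightly lower than the central peak of $f_n$. The part of the peak that rises above it will be too small to contain an observation.

*Construction.* Let $d=10$, $h=h_n=n^{-1/45}$ and $e=(1,0,\ldots,0)$. Let $Y=(Y_1,\ldots,Y_{10})$ have an even, compactly supported $C^\infty$ density $\phi$, with

$$|Y_1|\le1/4\qquad\text{and}\qquad\mathbf{E}\|Y\|^2=2.$$

Such a density is obtained from one with small support by dilating the last nine coordinates. With $C=[-1,1]^{10}$, define

$$K(y)=2\phi(y)-\phi(y-e),\qquad q(x)=1-\|x\|^2+\frac{x_2^{10}}{100},\qquad F=\max(q,1/2)\,\mathbf 1_C ,$$

and let $f=cF$, where $c$ is the normalizing constant.

On $C$, the function $q$ is concave and $1-\|x\|^2\le q(x)\le1-0.99\|x\|^2$. Hence $f$ has convex upper level sets, $F(x)=q(x)$ for $\|x\|\le0.7$, and $F(x)\le1/2$ for $\|x\|\ge0.8$. Hypotheses **H1** and **H2** hold with $\theta=0$ and $\mathcal V=\{\|x\|<1/2\}$.

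*The mean of $f_n$.* From now on $n$ is large. Put

$$G_n(x)=c^{-1}\mathbf{E}f_n(x)=2\,\mathbf{E}F(x-hY)-\mathbf{E}F(x-he-hY).$$

For $x\in\mathcal V$ we may replace $F$ by $q$. Using $\mathbf{E}Y=0$ and $\mathbf{E}\|Y\|^2=2$, we find

$$G_n(x)=1-\|x+he\|^2+\frac{\mathbf{E}(x_2-hY_2)^{10}}{100}. \tag{3.2}$$

Let $\kappa=\mathbf{E}Y_2^{10}/100>0$. For $x\in\mathcal V$ we have $|x_2|\le1/2$, so

$$(x_2-hY_2)^{10}\le2^9\big(x_2^{10}+h^{10}Y_2^{10}\big)\le2\|x+he\|^2+2^9h^{10}Y_2^{10}.$$

Hence $G_n(x)\le1-\frac12\|x+he\|^2+2^9\kappa h^{10}$ on $\mathcal V$. Let $B_n$ be the ball with center $-he$ and radius $Rh^5$, where $R^2=2(2^9\kappa+1)$. Then

$$G_n(-he)=1+\kappa h^{10},\qquad G_n\le1-h^{10}\ \text{ on }\mathcal V\setminus B_n. \tag{3.3}$$

Next, set $T_n=[-1+h/4,\,-1+h/2]\times[-1/2,1/2]^9$. We claim that

$$G_n\le1\ \text{ outside }\mathcal V,\qquad G_n=1\ \text{ on }T_n. \tag{3.4}$$

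On $\{1/2\le\|x\|\le0.9\}$ we have $F\le0.8$, and $G_n=F+O(h)$ uniformly because $F$ is Lipschitz on $C$. For $\|x\|>0.9$, we have $G_n(x)\le2\,\mathbf{E}F(x-hY)\le1$. Finally, let $x\in T_n$. Then $x-hY$ lies in $C$ and has norm at least $0.8$, so $F(x-hY)=1/2$. The first coordinate of $x-he-hY$ is at most $-1-h/4$, so $F(x-he-hY)=0$. This proves (3.4).

*The fluctuations of $f_n$.* We use the Fourier argument of Parzen [9]. Any smooth compactly supported $\psi$ can be written as $\psi(u)=\int\exp(\mathrm{i}\,t\cdot u)\,w(t)\,\mathrm{d}t$ with $w$ integrable. Consequently,

$$\sup_x\Big|\frac1n\sum_{j=1}^n\psi\Big(\frac{x-X_j}h\Big)-\mathbf{E}\psi\Big(\frac{x-X_1}h\Big)\Big|\le\int|w(t)|\,\Big|\frac1n\sum_{j=1}^n\big(Z_j(t)-\mathbf{E}Z_j(t)\big)\Big|\,\mathrm{d}t,$$

where $Z_j(t)=\exp(-\mathrm{i}\,t\cdot X_j/h)$. These variables are independent and have modulus one, so the right-hand side has expectation at most $n^{-1/2}\int|w|$. Apply this to $K$ and to its second partial derivatives. Since $n^{-1/2}=h^{22.5}$, we obtain

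$$\sup_{\mathbb{R}^d}|f_n-cG_n|=O_P(h^{12.5}),\qquad\sup_{\mathbb{R}^d}\|\mathrm{H}f_n-c\,\mathrm{H}G_n\|=O_P(h^{10.5}).$$

The first bound gives **H5**. The second gives **H4**, because $\mathrm{H}G_n\to\mathrm{H}q$ uniformly on $\mathcal V$ by (3.2).

*Location of the two estimates.* The event

$$\mathcal E_n=\Big[\sup_{\mathbb{R}^d}|c^{-1}f_n-G_n|<\tfrac12\min(\kappa,1)\,h^{10}\Big]$$

has probability tending to one. By (3.3) and (3.4), $G_n\le1$ outside $B_n$, whereas $G_n(-he)=1+\kappa h^{10}$. Hence $\hat\theta_n\in B_n$ on $\mathcal E_n$, and **H3** holds with $v_n=1/h$.

On the other hand,

$$\mathbf{P}(S_n\cap B_n\ne\emptyset)=O(nh^{50})=O(h^5)\to0,\qquad\mathbf{P}(S_n\cap T_n=\emptyset)=(1-ch/8)^n\to0 .$$

So, with probability tending to one, $\mathcal E_n$ occurs, some observation satisfies $G_n(X_i)=1$, and every observation in $\mathcal V$ satisfies $G_n(X_i)\le1-h^{10}$. In that case no observation in $\mathcal V$ maximizes $f_n$ over $S_n$, which means that $\|\theta_n\|\ge1/2$. ■
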